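# Optimality of a Myopic Intensity Policy for Attaining an Arrival Count When the Intensities Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point process is to be steered to an exact count of arrivals by a deadline $T$. Its intensity can be set anywhere between a low and a high level, but both levels are unknown and must be learned from the arrivals. For every joint prior on the ordered levels, subject to a moment condition, we show that a myopic policy is optimal: use the level that would be more likely to meet the count if it were kept until the deadline. We give an integral formula for the optimal value, and closed-form switching times when the levels share a gamma-distributed scale. For priors with a continuous density, compactly supported where the target rate lies strictly between the levels, the loss relative to known intensities is asymptotic to an explicit constant divided by $T$.

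*Keywords:* Point processes, Intensity control, Bayesian adaptive control, Myopic policies, Convex minorants

## 1. Introduction

We study how to maximize the probability of an exact arrival count when the effect of the control is unknown. Let $S_t$ be the number of arrivals of a simple point process during $(0,t]$, and let $C\ge1$ be the target. A policy $\pi$ selects an effort $u_t\in[0,1]$ as a measurable function of $t$ and of the earlier arrival times. The resulting intensity is

$$\lambda_t=(1-u_t)\lambda_a+u_t\lambda_b,\qquad 0<\lambda_a<\lambda_b<\infty. \tag{1}$$

The pair $\lambda=(\lambda_a,\lambda_b)$ is not observed. It is drawn from a prior $\mu$ with $\int\lambda_b^C\,d\mu<\infty$. Writing $P^\pi_\lambda=\mathbb P^\pi_\lambda[S_T=C]$, the problem is

$$V^\mu=\sup_\pi\int P^\pi_\lambda\,d\mu(\lambda). \tag{2}$$

We write $V^\lambda$ for the value when $\lambda$ is known.

The case of known $\lambda$ goes back to Brémaud [1] and was solved by Defourny [2]. With time-to-go $\tau$ and count-to-go $k$, the high level is optimal when $\tau\le k\theta$, where

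$$\theta=\theta(\lambda)=\frac{\log(\lambda_b/\lambda_a)}{\lambda_b-\lambda_a} \tag{3}$$

is the characteristic duration. Bounds on probabilities when the intensity ranges over a known interval are also studied under the name of imprecise Poisson processes [3].

The policy of [2] is tuned to both levels, whereas a seller rarely knows the demand at either of two prices. It is natural to ask what replaces the affine policy when the levels must be learned, and how much probability is lost. Problem (2) is a two-armed bandit with dependent arms and a nonmonotone terminal reward. One would expect an optimal policy to give up some immediate advantage in exchange for information. Myopic optimality in bandit problems is known under restrictive priors, such as certain two-point priors [4, 5] or independent arms of two types [6]. For bandits with a goal, see [7]. In pricing with an unknown arrival rate, even a gamma prior leads to the study of heuristics [8].

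We show that (2) involves no such trade-off. At each instant, compute the posterior probability of meeting the target if the low level were kept until $T$, do the same for the high level, and use the level with the larger probability. This policy is exactly optimal for every prior as above, every horizon and every target (Proposition 2). We then determine the cost of learning. If $C/T\to x$ and the prior has a continuous density with compact support in $\{0<\lambda_a<x<\lambda_b\}$, this cost is asymptotic to an explicit multiple of $1/T$ (Proposition 6). To our knowledge, (2) has not been treated before.

The proofs adapt two ideas from fluctuation theory. One is to rearrange a path by reading it from both ends, as in combinatorial proofs of Sparre Andersen's equivalence principle [9, Ch. XII]. The other is to decompose a path along the faces of its convex minorant [10, 11].

Section 2 derives an upper bound valid for all policies, and Section 3 shows that the myopic policy attains it. Section 4 collects properties of the convex minorant, which Section 5 uses to compute the cost of learning. Section 6 gives an example, and Section 7 discusses a discrete analogue and an open case.

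## 2. Optimality conditions

Throughout, $\Delta=\lambda_b-\lambda_a$, $\alpha=\lambda_a\theta$, and $p(j;\xi)=e^{-\xi}\xi^j/j!$. Note that $\alpha<1<\lambda_b\theta$. For $s\in[0,T]$ and $n\in\{0,\dots,C\}$, define

$$f_\lambda(s,n)=\lambda_b^{n}e^{-\lambda_bs}\,\lambda_a^{C-n}e^{-\lambda_a(T-s)},\qquad \Phi(s,n)=\int f_\lambda(s,n)\,d\mu(\lambda). \tag{4}$$

Thus $f_\lambda(s,n)$ is the likelihood of a successful path that spends time $s$, and receives $n$ arrivals, at the high level. Both functions are finite, continuous and strictly decreasing in $s$.

Let $\Omega_k(s,r)$ be the set of $\omega=(t_1,\dots,t_k)$ with $s<t_1<\dots<t_k<r$, equipped with Lebesgue measure. For $k=0$ it is a single point of mass one. The likelihood formula for point processes [12, §7.2] gives

$$P^\pi_\lambda=\int_{\Omega_C(0,T)}\prod_{i=1}^C\lambda_{t_i}\,\exp\Big(-\int_0^T\lambda_t\,dt\Big)\,d\omega. \tag{5}$$

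We use states $(s,r,n,k)$ with $0\le s\le r\le T$ and $n+k\le C$. Here $s$ is the accumulated effort, $r-s=\tau$ is the time-to-go, $n$ is the number of arrivals attributed to the high level, and $k$ is the count-to-go. Between arrivals, $s$ increases at rate $u$ and $r$ decreases at rate $1-u$. For $F\ge0$ and a policy on a horizon of length $\tau$, set

$$I^\pi_F(s,r,n,k)=\int_{\Omega_k(0,\tau)}\sum_{\epsilon\in\{0,1\}^k}\prod_{i=1}^k u_{t_i}^{\epsilon_i}(1-u_{t_i})^{1-\epsilon_i}\;F\Big(s+\int_0^\tau u_t\,dt,\;n+\sum_i\epsilon_i\Big)\,d\omega .$$

Expanding the product in (5) by means of (1) yields

$$P^\pi_\lambda=I^\pi_{f_\lambda}(0,T,0,C),\qquad \int P^\pi_\lambda\,d\mu=I^\pi_\Phi(0,T,0,C). \tag{6}$$

The *candidates* of $\omega\in\Omega_k(s,r)$ at the state $(s,r,n,k)$ are the points $(t_i,n+i)$ for $i=0,\dots,k$, where $t_0=s$.

Let $\Psi$ be continuous and strictly decreasing in its first argument. For almost every $\omega$, a unique candidate $Z_\Psi(\omega)$ maximizes $\Psi$. The *$\Psi$-greedy policy* sets

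$$u=1\ \text{ if }\ \Psi(r,n+k)\ge\Psi(s,n),\qquad u=0\ \text{ otherwise}, \tag{7}$$

with $u=0$ once the target is exceeded. While $u=0$, the left side of the inequality increases and the right side is constant. While $u=1$, the left side is constant and the right side decreases. The policy is therefore well defined, and between two arrivals it switches at most once, from low to high.

**Proposition 1.** *Let $F\ge0$ be continuous and nonincreasing in its first argument.*

*(i) Every policy satisfies $I^\pi_F(s,r,n,k)\le\int_{\Omega_k(s,r)}\max_{0\le i\le k}F(t_i,n+i)\,d\omega$.*

*(ii) The $\Psi$-greedy policy satisfies $I^\pi_F(s,r,n,k)=\int_{\Omega_k(s,r)}F(Z_\Psi(\omega))\,d\omega$.*

*Proof.* We use induction on $k$. For $k=0$ we have $I^\pi_F=F(s+\int u,n)\le F(s,n)$. The greedy policy keeps $u=0$ and gives equality.

Let $k\ge1$. Let $u(t)$ be the effort in the absence of arrivals, and put $s(t)=s+\int_0^tu$ and $r(t)=r-\int_0^t(1-u)$. Let $\pi_t$ be the continuation of $\pi$ after a first arrival at $t$. Then

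$$I^\pi_F(s,r,n,k)=\int_0^\tau\Big[u(t)\,I^{\pi_t}_F(s(t),r(t),n+1,k-1)+(1-u(t))\,I^{\pi_t}_F(s(t),r(t),n,k-1)\Big]dt. \tag{8}$$

Lebesgue measure decomposes in the same way. For measurable $H\ge0$,

$$\int_{\Omega_k(s,r)}H\,d\omega=\int_0^\tau\!\!\int_{\Omega_{k-1}(s(t),r(t))}\Big[u(t)\,H(s(t),\omega')+(1-u(t))\,H(\omega',r(t))\Big]d\omega'\,dt. \tag{9}$$

Indeed, if $H$ is continuous on the closed simplex, the Lipschitz function $t\mapsto\int_{\Omega_k(s(t),r(t))}H$ vanishes at $t=\tau$. Its derivative is almost everywhere minus the inner integral in (9). Both sides of (9) define finite measures, so the identity extends to measurable $H$.

We compare (8) and (9) term by term.

(a) The candidates of $(s(t),\omega')$ are those of $\omega'$ at the state $(s(t),r(t),n+1,k-1)$, together with $(s,n)$.

(b) The candidates of $(\omega',r(t))$ are those of $\omega'$ at the state $(s(t),r(t),n,k-1)$, with $(s(t),n)$ replaced by $(s,n)$, together with $(r(t),n+k)$.

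Take $H$ to be the maximum of $F$ over the candidates. Since $F(s(t),n)\le F(s,n)$, part (i) follows from (a), (b) and the induction hypothesis.

For (ii), the greedy effort is $0$ before some time $t^*\in[0,\tau]$ and $1$ afterwards. For $t<t^*$, only (b) occurs and $s(t)=s$. The additional candidate $(r(t),n+k)$ has a smaller value of $\Psi$ than $(s,n)$, by (7).

For $t>t^*$, only (a) occurs and $r(t)=r(t^*)$, so that $\Psi(s,n)\le\Psi(r(t),n+k)$. The last candidate of $\omega'$ has the form $(t',n+k)$ with $t'<r(t)$. It therefore has a larger value of $\Psi$ than the additional candidate $(s,n)$.

In both cases the additional candidate is not the maximizer. Taking $H=F(Z_\Psi)$ in (9) completes the induction. $\square$

## 3. Optimal intensity policy

Suppose that only the efforts $0$ and $1$ have been used up to time $t$. The posterior is then proportional to $\lambda_b^ne^{-\lambda_bs}\lambda_a^{S_t-n}e^{-\lambda_a(t-s)}\,d\mu$. Hence the posterior means of $p(k;\lambda_a\tau)$ and $p(k;\lambda_b\tau)$ equal $\Phi(s,n)$ and $\Phi(s+\tau,n+k)$, up to a common positive factor. The myopic policy of Section 1 is therefore the $\Phi$-greedy policy.

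**Proposition 2.** *Let $\mu$ be any prior on $\{0<\lambda_a<\lambda_b\}$ with $\int\lambda_b^C\,d\mu<\infty$. An optimal policy for (2) is*

$$u_t=\begin{cases}1&\text{if }\ \mathbb E[\,p(k;\lambda_b\tau)\mid\text{past}\,]\ge\mathbb E[\,p(k;\lambda_a\tau)\mid\text{past}\,],\\ 0&\text{otherwise,}\end{cases} \tag{10}$$

*where $\tau=T-t$ and $k=C-S_{t-}\ge0$. The optimal value is*

$$V^\mu=\int_{\Omega_C(0,T)}\max_{0\le i\le C}\Phi(t_i,i)\,d\omega,\qquad t_0=0. \tag{11}$$

*Proof.* By (6) and Proposition 1(i) with $F=\Phi$, no policy exceeds (11). By Proposition 1(ii) with $\Psi=F=\Phi$, the policy (10) attains it. $\square$

Randomizing the policy cannot help, since it only averages the values of deterministic policies.

When $\lambda$ is known, $\log f_\lambda(s,n)$ equals $\Delta(n\theta-s)$ up to an additive constant. The rule (10) then reads $\tau\le k\theta$, which is the policy of [2]. The next result covers the case where the relative effect of the control is known but the market size is not.

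**Proposition 3.** *Let $\lambda=(a\Theta,b\Theta)$, where $0<a<b$ are known and $\Theta$ has a gamma prior with shape $\nu$ and rate $\beta$. Put $m=\nu+C$. At count-to-go $k\ge1$ and accumulated effort $s$, the optimal policy (10) uses the high level exactly when*

$$\tau\le\Big(s+\frac{\beta+aT}{b-a}\Big)\Big((b/a)^{k/m}-1\Big). \tag{12}$$

*Equivalently, let $\bar\theta$ be the characteristic duration of the current posterior mean of $\lambda$. Put $\varsigma(z)=\sinh(z)/z$, $z=\frac12\log(b/a)$ and $y=k/m$. Then (12) reads*

$$\tau\le\frac{\varsigma(z)\,\varsigma(yz)}{\varsigma((1-y)z)}\;k\bar\theta. \tag{13}$$

*Proof.* Here $\Phi(s,n)$ is proportional to $(b/a)^n(\beta+aT+(b-a)s)^{-m}$, which gives (12).

The posterior of $\Theta$ has shape $m-k$ and rate $\bar\beta=\beta+at+(b-a)s$. With $q=(b/a)^y$, condition (12) is $\bar\beta+b\tau\le q(\bar\beta+a\tau)$. Since $y<1$, this is $\tau\le\bar\beta(q-1)/(b-aq)$. Dividing this threshold by $k\bar\theta=k\bar\beta\log(b/a)/((m-k)(b-a))$ and substituting $b/a=e^{2z}$ gives (13). $\square$

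The factor in (13) exceeds $1$, because $\varsigma$ is increasing and $\varsigma>1$ on $(0,\infty)$. Thus the optimal policy moves to the high level earlier than the certainty-equivalent policy, which substitutes the posterior mean into the affine rule.

## 4. Convex minorant properties

For $y>0$, call the $\Psi$-greedy policy with $\Psi(s,n)=ny-s$ the *affine policy with duration $y$*, and write $Z_y$ for $Z_\Psi$. Let $V^\lambda(\tau,k)$ and $J^\lambda_y(\tau,k)$ be the success probabilities of the optimal policy and of this affine policy, for known $\lambda$, horizon $\tau$ and target $k$. By Proposition 1, applied with $(T,C)=(\tau,k)$,

$$J^\lambda_y(\tau,k)=\int_{\Omega_k(0,\tau)}f_\lambda(Z_y(\omega))\,d\omega,\qquad V^\lambda(\tau,k)=J^\lambda_\theta(\tau,k). \tag{14}$$

We use two facts from [2, Propositions 2 and 4, and Eq. (14)]. The function $V^\lambda(\cdot,k)$ is maximal at $k\theta$. For $\tau\ge k\theta$, it equals $p(k;\lambda_a\tau)+(1-\alpha)\sum_{j<k}p(j;\lambda_a\tau)$. Consequently,

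$$V^\lambda(\tau,k)\le1-\alpha+p(k;k\alpha)\ \text{ for all }\tau,\qquad V^\lambda(\tau,k)\ge(1-\alpha)\sum_{j\le k}p(j;\lambda_a\tau)\ \text{ for }\tau\ge k\theta. \tag{15}$$

We also need

$$p(j;j\xi)\le(\xi e^{1-\xi})^j,\qquad \sum_{j\ge1}j\,p(j;j\alpha)=\frac{\alpha}{(1-\alpha)^3}. \tag{16}$$

The first relation follows from $j!\ge(j/e)^j$. The second holds because $p(j;j\alpha)/(j\alpha)$, $j\ge1$, is the Borel distribution, whose second moment is $(1-\alpha)^{-3}$.

For $\omega\in\Omega_k(0,\tau)$, consider the greatest convex minorant of $i\mapsto t_i$, with $t_0=0$. Its vertices are candidates $v_0=(0,0),v_1,\dots,v_M=(t_k,k)$. Write $v_l-v_{l-1}=(j_ly_l,j_l)$, so that the $l$-th face has length $j_l$ and slope $y_l$, with $y_1<\dots<y_M$. As $y$ increases through $y_l$, the maximizer $Z_y$ moves from $v_{l-1}$ to $v_l$. The increment

$$d_l=f_\lambda(v_l)-f_\lambda(v_{l-1})=f_\lambda(v_{l-1})\big(e^{j_l\Delta(\theta-y_l)}-1\big)$$

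has the sign of $\theta-y_l$. Therefore, for every vertex $v_q$,

$$\max_if_\lambda(t_i,i)-f_\lambda(v_q)=\sum_{l\le q}d_l^-+\sum_{l>q}d_l^+. \tag{17}$$

The following is a form of the classical decomposition along faces [10, 11].

**Proposition 4.** *For measurable $H\ge0$,*

$$\int_{\Omega_k(0,\tau)}\sum_{l=1}^MH(v_{l-1},j_l,y_l)\,d\omega=\sum_{j=1}^k\int_0^{\tau/j}\frac{(jy)^{j-1}}{(j-1)!}\int_{\Omega_{k-j}(0,\tau-jy)}H(Z_y(\omega'),j,y)\,d\omega'\,dy. \tag{18}$$

*Proof.* Use the gaps $t_i-t_{i-1}$ as coordinates. Call a block of $j$ gaps with mean $y$ admissible if, for each $1\le i<j$, its first $i$ gaps sum to more than $iy$. Up to null sets, each face is an admissible block. Deleting this block leaves a configuration $\omega'$ whose faces are the remaining ones, so that $Z_y(\omega')=v_{l-1}$. Conversely, inserting an admissible block into $\omega'$ at $Z_y(\omega')$ creates a face. This bijection is piecewise a permutation of coordinates, so it preserves volume.

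The blocks with mean in $dy$ have volume $j\,(jy)^{j-1}dy/(j-1)!$. Almost every block has exactly one admissible cyclic shift, namely the one that starts at the minimum of its centered partial sums. Hence the admissible blocks make up a fraction $1/j$ of this volume. $\square$

This formula quantifies the effect of using a wrong duration. Put $\kappa=\lambda_a\Delta/(1-\alpha)^2$.

**Proposition 5.** *As $k\to\infty$ and $\vartheta-\theta\to0$, uniformly in $\tau>0$ and in $\lambda$ on compact subsets of $\{0<\lambda_a<\lambda_b\}$,*

$$V^\lambda(\tau,k)-J^\lambda_\vartheta(\tau,k)\le\big(\kappa/2+o(1)\big)(\vartheta-\theta)^2 .$$

*Proof.* Let $E$ be the interval with endpoints $\theta$ and $\vartheta$. By (14) and (17), the difference is the integral of $\sum_{l:\,y_l\in E}|d_l|$.

Consider a face of length $j$ and slope $y$. Then $|d_l|$ equals $|\lambda_b^je^{-\lambda_bjy}-\lambda_a^je^{-\lambda_ajy}|$ times the function $f_\lambda$ of the problem with horizon $\tau-jy$ and target $k-j$, evaluated at $v_{l-1}$. By (18) and (14), the difference equals

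$$\int_E\ \sum_{1\le j\le\min(k,\tau/y)}\big|p(j;\lambda_bjy)-p(j;\lambda_ajy)\big|\;J^\lambda_y(\tau-jy,k-j)\,\frac{dy}{y}.$$

The two Poisson probabilities have ratio $e^{j\Delta(\theta-y)}$. Their difference is thus at most $j\Delta|y-\theta|$ times the larger one. By (16), both decay geometrically in $j$, uniformly for $y$ near $\theta$, and both equal $p(j;j\alpha)$ at $y=\theta$.

Moreover $J^\lambda_y\le1$, and (15) gives $J^\lambda_y(\tau-jy,k-j)\le1-\alpha+o(1)$ for each fixed $j$. By dominated convergence, the integrand is at most $|y-\theta|$ times

$$\frac{\Delta(1-\alpha)}{\theta}\sum_{j\ge1}j\,p(j;j\alpha)+o(1)=\kappa+o(1). \tag{19}$$

Integrating over $E$ gives the claim. $\square$

## 5. Cost of learning

Let $T\to\infty$ with $C/T\to x\in(0,\infty)$. The cost of learning is $R_T(\mu)=\int V^\lambda\,d\mu-V^\mu$. On $D=\{0<\lambda_a<x<\lambda_b\}$, define

$$\gamma(\lambda)=\frac1{2(\lambda_b-x)}+\frac{\lambda_a}{2\lambda_b(x-\lambda_a)}\Big(\frac{\lambda_b\theta-1}{1-\lambda_a\theta}\Big)^2. \tag{20}$$

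**Proposition 6.** *(i) There are policies $\pi_T$, depending only on $T$ and $C$, such that $V^\lambda-P^{\pi_T}_\lambda\le(\gamma(\lambda)+o(1))/T$ uniformly on compact subsets of $D$.*

*(ii) If $\mu$ has bounded support and a density $g$ that is continuous on $\{0<\lambda_a<\lambda_b\}$, then $\liminf T\,R_T(\mu)\ge\int_D\gamma\,d\mu$.*

*In particular, if $\mu$ has a continuous density with compact support in $D$, then*

$$\lim_{T\to\infty}T\,R_T(\mu)=\int\gamma\,d\mu. \tag{21}$$

We prove the two parts in turn. Let $w=(x-\lambda_a)/\Delta$, the fraction of time at the high level that yields the average rate $x$. Set

$$\sigma^2=\Big(\frac{\partial\theta}{\partial\lambda_a}\Big)^2\frac{\lambda_a}{1-w}+\Big(\frac{\partial\theta}{\partial\lambda_b}\Big)^2\frac{\lambda_b}{w}.$$

The two derivatives are $-(1-\alpha)/(\lambda_a\Delta)$ and $-(\lambda_b\theta-1)/(\lambda_b\Delta)$. Substitution shows that $\gamma=\kappa\sigma^2/2$.

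*Proof of (i).* Let $h=T^{3/4}$. The policy has three stages.

1. Use each level for a duration $h$, and let $\tilde\lambda$ be the pair of empirical rates.

2. During the next $T-3h$ units of time, use the high level for a fraction $\tilde w$ of the time and the low level for the rest, where
$$S_{2h}+(T-3h)\big(\tilde\lambda_a+\tilde w(\tilde\lambda_b-\tilde\lambda_a)\big)=C-\tfrac h2\big(\tilde\lambda_a+1/\theta(\tilde\lambda)\big).$$
Let $\hat\lambda$ be the pair of empirical rates of this stage.

3. During the last $h$ units of time, use the affine policy with duration $\hat\theta=\theta(\hat\lambda)$.

If a quantity is undefined, or if $\tilde w\notin(0,1)$, keep the low level from then on.

The estimates below are uniform on compact subsets of $D$, and $c$ denotes a positive constant. Let $G$ be the event that all four empirical rates are within $T^{-1/3}$ of their true values. When the two rates of the first stage satisfy this condition, $\tilde w=w+o(1)$. Chernoff's bound then gives $\mathbb P(G^c)=O(e^{-cT^{1/12}})$.

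On $G$, the count-to-go at the start of the third stage is

$$k=\tfrac h2(\lambda_a+1/\theta)+O(T^{2/3}).$$

Since $\lambda_a<1/\theta$, for large $T$ we have $h\ge k\theta$ and $k\ge(\lambda_a+c)h$. By (15), (16) and Chernoff's bound,

$$V^\lambda(h,k)\ge1-\alpha-e^{-ch},\qquad V^\lambda(T,C)\le1-\alpha+e^{-cT}.$$

Proposition 5 now yields

$$V^\lambda-P^{\pi_T}_\lambda\le(\kappa/2+o(1))\,\mathbb E[1_G(\hat\theta-\theta)^2]+o(1/T).$$

On $G$ we have $\hat\theta-\theta=\nabla\theta\cdot(\hat\lambda-\lambda)+O(T^{-2/3})$. Given a first stage compatible with $G$, the linear term has mean zero and variance $(\sigma^2+o(1))/T$. This proves (i). $\square$

*Proof of (ii).* The formula (4) extends $\Phi$ to real $n\in[0,C]$ as a convex function of $(s,n)$ that decreases in $s$. The maximum in (11) is therefore attained at a vertex $v_q$ of the convex minorant. Integrate (17) against $\mu$. Whatever $q$ is, the $l$-th face contributes at least $H(v_{l-1},j_l,y_l)$, where

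$$H(v,j,y)=\min_{\pm}\int f_\lambda(v)\big(e^{j\Delta(\theta-y)}-1\big)^{\pm}\,d\mu(\lambda).$$

By (11), applied to $\mu$ and to each known $\lambda$, the cost $R_T(\mu)$ is at least the right side of (18) for this $H$, with $(\tau,k)=(T,C)$.

*Location of a face.* For $1\le n\le C-j$, the configurations $\omega'$ with $Z_y(\omega')\in ds\times\{n\}$ have volume

$$\frac{s^{n-1}}{(n-1)!}\,Q_1\cdot\frac{(T-s-jy)^{C-n-j}}{(C-n-j)!}\,Q_2\;ds. \tag{22}$$

Here $Q_1$ is the probability that, among $n$ uniform spacings of $[0,s]$, the last $i$ sum to less than $iy$ for every $i\le n$. Similarly, $Q_2$ is the probability that the $i$-th smallest of $C-n-j$ uniform points in $[0,T-s-jy]$ exceeds $iy$ for every $i$. By the ballot theorem [13],

$$Q_2=\Big(1-\frac{(C-n-j)y}{T-s-jy}\Big)^+.$$

*Change of variables.* Parametrize $(s,n,y)$ by $\lambda\in D$ and $\eta\in\mathbb R$ through

$$s=wT,\qquad n=\lfloor w\lambda_bT\rfloor,\qquad y=\theta(\lambda^T)+\frac{\eta}{\sqrt T},\qquad \lambda^T=\Big(\frac{C-n}{T-s},\frac ns\Big).$$

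Note that $\lambda^T\to\lambda$. The map $\lambda\mapsto(w,w\lambda_b)$ is injective, and its Jacobian has absolute value $w(1-w)/\Delta$. The sum over $n$ and integral over $s$ thus dominate the integral against $s(T-s)\,d\lambda/\Delta$. We obtain

$$T\,R_T(\mu)\ge\sum_{j\ge1}\int_D\int_{\mathbb R}A_T\,B_T\,d\eta\,\frac{d\lambda}{\Delta}, \tag{23}$$

where

$$A_T=\frac{(jy)^{j-1}}{(j-1)!}\cdot\frac ns\,Q_1Q_2\cdot\frac{(C-n)!\,(T-s-jy)^{C-n-j}}{(C-n-j)!\,(T-s)^{C-n}},$$

$$B_T=\sqrt T\;\frac{s^{n+1}}{n!}\,\frac{(T-s)^{C-n+1}}{(C-n)!}\;H((s,n),j,y).$$

The integrand is set to zero when a variable is undefined or out of range. For fixed $(j,\lambda,\eta)$, this does not happen once $T$ is large. We fix $(j,\lambda,\eta)$ and pass to the limit.

*Limit of $A_T$.* We have $n/s\to\lambda_b$ and $Q_2\to1-\alpha$, and the last factor of $A_T$ tends to $\lambda_a^je^{-j\alpha}$.

For $Q_1$, any fixed number of spacings converge jointly to independent exponential variables of rate $\lambda_b$. The $i$-th constraint fails only if $iy\le s$ and a binomial variable of mean $(n-1)iy/s$ is less than $i$. Since $(n-1)y/s\to\lambda_b\theta>1$, this has probability at most $e^{-ci}$, uniformly for large $T$. Hence $Q_1$ tends to the probability that a Poisson process of rate $\lambda_b$ has at least $i$ points in $(0,i\theta)$ for every $i$.

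This is the survival probability of a branching process with Poisson offspring of mean $\lambda_b\theta$. Its extinction probability is the root in $(0,1)$ of $\xi=e^{-\lambda_b\theta(1-\xi)}$, which by (3) is $\lambda_a/\lambda_b$. Thus $Q_1\to\Delta/\lambda_b$, and

$$A_T\to\frac{\Delta(1-\alpha)}{\theta}\,p(j;j\alpha). \tag{24}$$

*Limit of $B_T$.* Let $L=(L_a,L_b)$ have independent gamma components, with shapes $C-n+1$ and $n+1$ and rates $T-s$ and $s$. Extend $g$ by zero outside $\{0<\lambda_a<\lambda_b\}$. Then

$$B_T=\min_\pm\ \mathbb E\Big[g(L)\,\sqrt T\,\big(e^{j(L_b-L_a)(\theta(L)-y)}-1\big)^\pm\Big].$$

The vector $\sqrt T(L-\lambda^T)$ is asymptotically centered normal, with independent components of variances $\lambda_a/(1-w)$ and $\lambda_b/w$. Therefore $\sqrt T(\theta(L)-y)$ converges in law to $Y-\eta$, where $Y\sim N(0,\sigma^2)$. Fatou's lemma gives

$$\liminf B_T\ge g(\lambda)\,j\Delta\,\min_\pm\mathbb E(Y-\eta)^\pm. \tag{25}$$

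The minimum is $\mathbb E(Y-\eta)^+$ for $\eta\ge0$ and $\mathbb E(Y-\eta)^-$ for $\eta\le0$. Its integral over $\eta$ is $\frac12\mathbb EY^2=\sigma^2/2$.

Apply Fatou's lemma to (23), insert (24) and (25), and sum over $j$ as in (19). The result is

$$\liminf T\,R_T(\mu)\ge\int_D\frac{\kappa\sigma^2}{2}\,g\,d\lambda=\int_D\gamma\,d\mu .\qquad\square$$

Finally, $R_T(\mu)\le\int(V^\lambda-P^{\pi_T}_\lambda)\,d\mu$, so (i) and (ii) together give (21).

## 6. Numerical illustration

Take the parameters of [2], namely $a=0.3$, $b=0.8$, $C=5$ and $T=15$. Let the market size $\Theta$ be exponential with mean $1$, so that $\nu=\beta=1$. By (12), the high level is used when $\tau\le(11+s)((8/3)^{k/6}-1)$. Table 1 lists the critical times-to-go before the first use of the high level, that is, for $s=0$.

| Count-to-go $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Optimal policy, $\Theta$ unknown | 1.95 | 4.25 | 6.96 | 10.15 | 13.91 |
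| Certainty-equivalent policy | 1.93 | 4.17 | 6.79 | 9.91 | 13.68 |
| Optimal policy, $\Theta=1$ known | 1.96 | 3.92 | 5.88 | 7.85 | 9.81 |

*Table 1: Critical times-to-go for $s=0$.*

Under learning, the critical times are convex in $k$ rather than affine. A large count-to-go is itself evidence of a small market, and it calls for an earlier switch.

## 7. Discussion

The mechanism behind Proposition 2 is easiest to see in discrete time, where the two arms need not be ordered.

**Proposition 7.** *Consider $N$ pulls of a two-armed Bernoulli bandit whose success probabilities $(p_a,p_b)$ have an arbitrary joint prior $\mu$. To maximize the probability of exactly $C$ successes, it is optimal at each stage to pull an arm that, if used for all remaining pulls, has the larger posterior probability of ending with exactly $C$ successes.*

*Proof.* A successful outcome sequence with $s$ pulls and $n$ successes on arm $b$ has probability

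$$\phi(s,n)=\int p_b^n(1-p_b)^{s-n}\,p_a^{C-n}(1-p_a)^{N-s-C+n}\,d\mu .$$

Record the outcomes in a row of $N$ cells, filling from the left for arm $b$ and from the right for arm $a$. A deterministic policy can be replayed on any row, so this is a bijection between successful outcome sequences and binary rows with $C$ ones. On each row, the policy ends at a cut $s\in\{0,\dots,N\}$. It collects $\phi(s,n_s)$, where $n_s$ is the number of ones to the left of the cut.

During the replay, the cuts that remain possible form an interval. Pulling $b$ discards its left end, and pulling $a$ discards its right end. Since the row contains $C$ ones, the values of $\phi$ at both ends are determined by the outcomes already seen. They are proportional to the two posterior probabilities in the statement. The stated policy always discards an end that is no better than the other end. It therefore finishes at a best cut on every row. $\square$

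The argument depends on the target being exact, because this is what reveals the value at the far end of the interval. It also depends on there being two extreme actions, one for each end. We make no claim for target ranges or for more than two arms.

Part (ii) of Proposition 6 shows that the function $\gamma$ cannot be lowered by a fixed amount on any open subset of $D$. It also shows that the support condition in (21) matters. The function $\gamma$ is not integrable near the lines $\lambda_a=x$ and $\lambda_b=x$, where one level is rarely used. If the density in (ii) is positive at a point of either line, then $T\,R_T(\mu)\to\infty$. We have not determined the rate in that case.

**Conjecture 1.** *If $\mu$ has a continuous density with compact support in $\{0<\lambda_a<\lambda_b\}$, positive somewhere on the boundary of $D$, then $R_T(\mu)$ is of order $(\log T)/T$.*

This order is obtained heuristically by truncating $\int_D\gamma\,d\mu$ at distance $T^{-1/2}$ from the boundary.
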